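# Structured hashing without random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choromanski's structured hashes multiply the data by random signs before applying a $\Psi$-regular Gaussian matrix. For circulant matrices this step cannot be omitted. We ask whether other $\Psi$-regular matrices can do without it, and how many Gaussian variables they need.

For $k$ bits, dimension $n$ and a pool of $t$ Gaussians, where $k\le n\le t$, we show that the smallest worst-case $L_q$ error of the angle estimate ($q\ge2$) has order $\min\{1,\sqrt{q/k}+qn/t\}$. One fixed matrix attains this for all $q$, and its expected distortion on every set of $N$ points is $O(\sqrt{\log N/k}+n/t)$. Thus, once $k\gtrsim\epsilon^{-2}\log N$, a pool of size $\Theta(n/\epsilon)$ is necessary and sufficient for expected distortion $\epsilon$. With a pool larger by a polylogarithmic factor, a fixed submatrix of a circulant matrix suffices, so the hash is a single convolution. These two matrices come from the probabilistic method. For variance $O(1/k)$ we give an explicit matrix with the optimal pool size $O(n\sqrt k)$.

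## 1 Hashing mechanism

Let $k$ be the number of bits, $n\ge2$ the dimension, and $g=(g_1,\dots,g_t)$ a pool of independent $\mathcal N(0,1)$ variables. We assume throughout that $k\le n\le t$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Following [1], consider $k\times n$ matrices with entries
$$\mathcal P_{i,j}=\sum_{l\in\mathcal S_{i,j}}g_l ,$$
where the sets $\mathcal S_{i,j}\subseteq\{1,\dots,t\}$ in each row are nonempty, pairwise disjoint and of equal size. The matrix is *$\Psi$-regular* if no $g_l$ occurs more than $\Psi+1$ times in a column. In particular, Toeplitz and circulant matrices are $0$-regular. We call the family $(\mathcal S_{i,j})$ the *pattern*.

The extended mechanism of [1] precedes $\mathcal P$ by a randomized Hadamard transform and a diagonal matrix $\mathcal D$ of random signs. The short mechanism keeps only $\mathcal D$. We remove $\mathcal D$ as well, and call the result *bare $\Psi$-regular hashing*:
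$$x\xrightarrow{\ \mathcal P\ }\mathcal Px\xrightarrow{\ \mathrm{sign}\ }h(x)\in\{-1,1\}^k .$$
Only $g$ is random. The pattern is fixed, and the data may be chosen with full knowledge of it.

For unit vectors $p,r$ at angle $\theta_{p,r}$, and a set $D$ of $N\ge2$ unit vectors, put
$$\tilde\theta_{p,r}=\frac{\|h(p)-h(r)\|_1}{2k},\qquad \mathrm{err}(p,r)=\tilde\theta_{p,r}-\frac{\theta_{p,r}}\pi,\qquad \Delta(D)=\max_{p,r\in D}|\mathrm{err}(p,r)| .$$
We call $\Delta(D)$ the *distortion*. Our question is: **how large must the pool be for bare hashing to be accurate on all data?**

Define isometries $P_i:\mathbb R^n\to\mathbb R^t$ by $P_ie_j=|\mathcal S_{i,j}|^{-1/2}\mathbf 1_{\mathcal S_{i,j}}$. The $i$th bit of $h(x)$ is the sign of $\langle g,P_ix\rangle$. If $x,y$ is an orthonormal basis of a plane containing $p$ and $r$, then almost surely
$$\tilde\theta_{p,r}=\frac1k\sum_{i=1}^kU(X_i,Y_i),\qquad X_i=\langle g,P_ix\rangle,\quad Y_i=\langle g,P_iy\rangle. \tag{1}$$
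Here $U$ is the indicator of a double cone of angle $\theta_{p,r}$, so it is an even function. Each $(X_i,Y_i)$ is standard Gaussian, and hence $\mathbb E\,\mathrm{err}(p,r)=0$.

## 2 Theoretical results

### 2.1 Introduction

Independent entries give distortion $\epsilon$ with $O(\epsilon^{-2}\log N)$ bits. In high dimension no data-oblivious embedding uses fewer [8]. The structured embeddings in [1, 2, 5, 6, 7] all draw random signs or other random diagonal matrices. Oymak's circulant embedding [5] needs $\epsilon^{-3}\log N$ bits and $\log N\lesssim\epsilon^2n^{1/3}$. The optimal number of bits is reached in [6] with two convolutions and random thresholds, and in [7] with a sparse matrix after a randomized Hadamard transform.

Yu et al. [3] observed that circulant hashing deteriorates without the signs. The closest work to ours is by Dirksen and Stollenwerk [4]. They proved that, without signs, every choice of rows of an $n\times n$ circulant matrix fails on some pair. They also proved that dyadically spaced rows give variance $O(1/k)$ on $k$-sparse vectors. We know of no earlier guarantee for bare structured hashing on arbitrary data.

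We begin with an obstruction common to all patterns.

**Lemma 1.** *Let $x=\mathbf 1/\sqrt n$, let $y\perp x$ be a unit vector, and put $p,r=(x\pm y)/\sqrt2$ and $\xi=t^{-1/2}\sum_lg_l$. For every $\Psi$-regular matrix, on the event $|\xi|\ge1$,*
$$\mathbb E(\tilde\theta_{p,r}\mid\xi)\le\frac12\exp\Big(-\frac{n}{4t}(\xi^2-1)\Big).$$

*Proof.* Here $U(X_i,Y_i)$ is the indicator of $|X_i|<|Y_i|$. The variable $Y_i$ is independent of $(X_i,\xi)$. The correlation $\rho$ of $X_i$ with $\xi$ satisfies $\rho^2=n|\mathcal S_{i,1}|/t\ge n/t$. Polar coordinates give Craig's formula
$$\mathbb P(|Y_i|>|z|)=\frac2\pi\int_0^{\pi/2}e^{-z^2/(2\sin^2\alpha)}\,d\alpha .$$
Write $s=\sin\alpha$ and $u=\rho^2/(s^2+1-\rho^2)\ge n/(2t)$. Given $\xi$, the law of $X_i$ is $\mathcal N(\rho\xi,1-\rho^2)$. Therefore
$$\mathbb E\big(e^{-X_i^2/2s^2}\mid\xi\big)=\frac{s}{\sqrt{s^2+1}}\sqrt{1+u}\;e^{-u\xi^2/2}\le\mathbb E\big(e^{-X_i^2/2s^2}\big)\,e^{-u(\xi^2-1)/2}.$$
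Integrate over $\alpha$, use $\mathbb P(|X_i|<|Y_i|)=1/2$, and average over $i$. ∎

### 2.2 The $\mathcal P$-alignment

The guarantees of [1] depend on the $\mathcal P$-chromatic number. That number is at most $3$ whenever the sets $\mathcal S_{i,j}$ are singletons. It therefore cannot distinguish Toeplitz matrices from the matrices constructed below, and we use another parameter.

**Definition 1.** For a unit vector $z\in\mathbb R^n$ and a subspace $L\subseteq\mathbb R^t$, the *$\mathcal P$-alignment of $z$ outside $L$* is
$$\kappa(z,L)=\frac1{\sqrt k}\max_{v\perp L,\ \|v\|\le1}\ \sum_{i=1}^k|\langle v,P_iz\rangle| .$$

For independent entries $\kappa(z,\{0\})=1$. For a circulant matrix and a constant vector it equals $\sqrt k$. The definition is an $\ell_1$ relaxation of the second eigenvalue of a hypergraph in the sense of Friedman and Wigderson [9]. The next lemma shows its role.

**Lemma 2.** *Let $x,y$ be as in (1), and let $\Pi$ be the orthogonal projection onto a subspace $L\subseteq\mathbb R^t$. Suppose that, for $z\in\{x,y\}$ and all $i$,*
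$$\kappa(z,L)\le K\qquad\text{and}\qquad\|\Pi P_iz\|^2\le\mu\le\tfrac14 .$$
*Put $W=\frac1k\sum_i\big(\langle\Pi g,P_ix\rangle^2+\langle\Pi g,P_iy\rangle^2\big)$. Then for every $s>0$,*
$$\mathbb P\big(|\mathrm{err}(p,r)|>s+2W+4\mu\big)\le2e^{-ks^2/(2\pi K^2)} .$$

The part of $g$ in $L$ enters only quadratically, because $U$ is even. This is why the pool will have size $n/\epsilon$ rather than $n/\epsilon^2$.

### 2.3 Concentration inequalities for bare hashing

The lower bounds hold for every pattern and every $\Psi$.

**Theorem 1.** *Let $\mathcal P$ be any $\Psi$-regular matrix.*

*(a) The pair of Lemma 1 satisfies $\|\mathrm{err}(p,r)\|_{L_q}\ge c\min\{1,qn/t\}$ for all $q\ge1$.*

*(b) The same pair satisfies $\mathbb P(|\mathrm{err}(p,r)|>\epsilon)\ge c\,\epsilon\,e^{-32\epsilon t/n}$ for all $0<\epsilon\le1/16$.*

*(c) For each $q\ge2$, some pair satisfies $\|\mathrm{err}(p,r)\|_{L_q}\ge c\min\{1,\sqrt{q/k}\}$.*

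A single pattern matches them.

**Theorem 2.** *For all $k\le n\le t$ there is a $\Psi$-regular matrix, with singleton sets and $\Psi\le C\log t$, that has the following property. For every set $D$ of $N$ unit vectors and every $0<\eta\le1/2$, with probability at least $1-\eta$,*
$$\Delta(D)\le C\Big(\sqrt{\frac{\log(N/\eta)}k}+\frac nt\log\frac1\eta\Big).$$
*If all points of $D$ are orthogonal to $\mathbf 1$, the second term can be omitted.*

Integrating this tail bound and comparing with Theorem 1 answers our question.

**Corollary 1.** *For $k\le n\le t$ and $q\ge2$,*
$$\min_{\mathcal P}\ \sup_{p,r}\|\mathrm{err}(p,r)\|_{L_q}\asymp\min\Big\{1,\ \sqrt{\frac qk}+\frac{qn}t\Big\},$$
*where the minimum is over $\Psi$-regular matrices with arbitrary $\Psi$. Moreover, let $\epsilon\le1/16$.*

- *If $C\epsilon^{-2}\log N\le k\le n$, the least pool giving $\mathbb E\Delta(D)\le\epsilon$ on all $N$-point sets has size $\Theta(n/\epsilon)$.*
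- *If $\eta\le c\epsilon^2$ and $C\epsilon^{-2}\log(N/\eta)\le k\le n$, the least pool giving $\mathbb P(\Delta(D)>\epsilon)\le\eta$ on all such sets has size $\Theta(\epsilon^{-1}n\log(1/\eta))$.*

Neither pool size depends on $N$. The last sentence of Theorem 2 shows that the constant vector is the only obstruction. On data with zero coordinate sum, $k$ fixed permutations of one Gaussian vector in $\mathbb R^n$ satisfy the usual bound for independent entries. Arbitrary data can be moved by a fixed isometry into $\mathbf 1^\perp\subset\mathbb R^{n+1}$. With this extra step, which leaves the bare model, $n+1$ Gaussians suffice.

We have no fast multiplication algorithm for the matrix of Theorem 2. A fast matrix is obtained by selecting both rows and columns of a larger circulant matrix.

**Theorem 3.** *For all $k\le n\le t$ there are sets $A,B\subseteq\mathbb Z_t$, of sizes $k$ and $n$, such that the $0$-regular matrix $(g_{a+b})_{a\in A,\,b\in B}$ has the following property. For every set $D$ of $N$ unit vectors and every $0<\eta\le1/2$, with probability at least $1-\eta$,*
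$$\Delta(D)\le C\Big(\sqrt{\frac{\log(N/\eta)}k}+\frac nt\,\log^8t\,\log\frac t\eta\Big).$$

To hash a point, one writes its coordinates at the positions $B$, performs one cyclic convolution, and reads the signs at the positions $A$. Distortion $\epsilon$ is reached with $k=O(\epsilon^{-2}\log(N/\eta))$ bits, provided this is at most $n$, and with $t=O(\epsilon^{-1}n\log^9\frac n{\epsilon\eta})$. The running time is $O(t\log t)$. This exceeds the $O(n\log n)$ of [6], but no random signs or thresholds are used.

For convolutions, no fixed isometry removes the term $n/t$.

**Proposition 1.** *Let $n\ge3$, let $T:\mathbb R^n\to\mathbb R^{\mathbb Z_t}$ be any linear isometry, and hash $x$ by the signs of any $k$ fixed coordinates of the cyclic convolution $g*Tx$. Then some orthogonal pair has $\|\mathrm{err}(p,r)\|_{L_2}\ge n/(2\pi t)$.*

The patterns of Theorems 2 and 3 are not explicit. For the variance we have an explicit one.

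**Theorem 4.** *For all $k\le n$ there is an explicit $0$-regular matrix with $t\le10n\sqrt k$, which can be applied in time $O(t\log 2k)$, such that for all $p,r$,*
$$\mathrm{Var}(\tilde\theta_{p,r})\le\frac{17}k\cdot\frac{\theta_{p,r}(\pi-\theta_{p,r})}{\pi^2}.$$

By Theorem 1(a), variance $O(1/k)$ requires $t\gtrsim n\sqrt k$. For comparison, the bounds obtained with random signs and a pool of size $O(n)$ are $O((\log k/k^2)^{1/3})$ in [1] and $O(1/k+1/\sqrt n)$ in [4].

## 3 Appendix

### 3.1 Proof of Theorem 1

We use the bound $\mathbb P(\xi^2\ge u)\ge ce^{-u}$, valid for $u\ge0$.

(a) On the event $\xi^2\ge1+q$, Lemma 1 gives $|\mathbb E(\mathrm{err}\mid\xi)|\ge\frac12(1-e^{-qn/4t})$. The $q$th root of the probability of this event is at least $c$. Conditional Jensen's inequality completes the proof.

(b) On the event $\xi^2\ge1+32\epsilon t/n$, Lemma 1 gives $\mathbb E(\tilde\theta\mid\xi)\le\frac12e^{-8\epsilon}\le\frac12-3\epsilon$. On this event Markov's inequality yields $\mathbb P(\tilde\theta<\frac12-\epsilon\mid\xi)\ge4\epsilon$, and (b) follows.

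(c) Fix $g$, and draw $p,r$ independently and uniformly from the sphere. With $u=\langle p,r\rangle$, put
$$F=1-2\tilde\theta=\frac1k\sum_ih_i(p)h_i(r),\qquad F_0=1-\frac{2\theta}\pi=\frac2\pi\arcsin u .$$
For an integer $1\le m\le k$, let $\gamma=((2m-1)!!)^{1/2m}k^{-1/2}$, so that $\gamma\ge\sqrt{m/(ek)}$. All terms in
$$\mathbb EF^{2m}=k^{-2m}\sum_{i_1,\dots,i_{2m}}\big(\mathbb E\,h_{i_1}(p)\cdots h_{i_{2m}}(p)\big)^2$$
are nonnegative. Keeping the tuples in which $m$ distinct indices each occur twice gives $\|F\|_{2m}\ge\gamma\sqrt{1-m/k}$.

For every $j$ we have $\mathbb Eu^{2j}\le(2j-1)!!/n^j$. Since $n\ge k$ and $|F_0|\le\frac2\pi|u|+|u|^3$,
$$\|F_0\|_{2m}\le\tfrac2\pi\gamma+(6m/k)^{3/2}\le\gamma\big(\tfrac2\pi+Cm/k\big).$$
Hence $\|F-F_0\|_{2m}\ge\gamma/4$ whenever $m\le c_0k$, for a small absolute constant $c_0$.

If $k\ge1/c_0$, take $m=\lfloor\min\{q/2,c_0k\}\rfloor$ and average over $g$. Some pair then satisfies (c). If $k<1/c_0$, take a pair with $\theta/\pi=1/(2k)$. Its error is always at least $1/(2k)$ in absolute value. ∎

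### 3.2 Proof of Lemma 2

We use two known results.

- The little Grothendieck inequality, in its semidefinite dual form [10]: every positive semidefinite matrix $\Sigma$ satisfies $\Sigma\preceq\mathrm{diag}(\lambda_i)$ for some $\lambda_i$ with $\sum_i\lambda_i\le\frac\pi2\max_{\sigma\in\{\pm1\}^k}\sigma^\top\Sigma\sigma$.
- The Brascamp–Lieb inequality, in the form of Chen, Dafnis and Paouris [11, Theorem 1]: if centered jointly Gaussian vectors $Z_i$ have joint covariance at most $\bigoplus_i\beta_i\mathrm{Cov}(Z_i)$, then $\mathbb E\prod_if_i(Z_i)\le\prod_i(\mathbb Ef_i(Z_i)^{\beta_i})^{1/\beta_i}$ for all measurable $f_i\ge0$.

**Lemma 3.** *Let $Z_i=(X_i',Y_i')$, $i\le k$, be centered and jointly Gaussian, with $\mathrm{Cov}(Z_i)\succeq\frac12I$. Suppose that $\sum_i\sigma_iX_i'$ and $\sum_i\sigma_iY_i'$ have variance at most $K^2k$ for all signs $\sigma_i$. Then for all measurable $f_i:\mathbb R^2\to[0,1]$,*
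$$\mathbb P\Big(\Big|\frac1k\sum_i\big(f_i(Z_i)-\mathbb Ef_i(Z_i)\big)\Big|>s\Big)\le2e^{-ks^2/(2\pi K^2)} .$$

*Proof.* Dominate the covariances of $X'$ and $Y'$ by $\mathrm{diag}(\lambda_i)$ and $\mathrm{diag}(\lambda_i')$, each of trace at most $\frac\pi2K^2k$. The joint covariance is then at most
$$\bigoplus_i2(\lambda_i+\lambda_i')I\preceq\bigoplus_i\beta_i\mathrm{Cov}(Z_i),\qquad\beta_i=4(\lambda_i+\lambda_i').$$
Note that $\sum_i\beta_i\le4\pi K^2k$. The Brascamp–Lieb inequality and Hoeffding's lemma give, for every real $\tau$,
$$\mathbb E\exp\Big(\tau\sum_i(f_i-\mathbb Ef_i)\Big)\le\prod_ie^{\tau^2\beta_i/8}\le e^{\pi K^2k\tau^2/2}.$$
Apply Chernoff's bound. ∎

To prove Lemma 2, write $(X_i,Y_i)=Z_i+m_i$, where $m_i=(\langle\Pi g,P_ix\rangle,\langle\Pi g,P_iy\rangle)$. The family $(Z_i)$ is independent of $\Pi g$. Since $\mathbb E|m_i|^2\le2\mu\le\frac12$, we have $\mathrm{Cov}(Z_i)\succeq\frac12I$. The alignment bound says that $\|(I-\Pi)\sum_i\sigma_iP_iz\|\le K\sqrt k$ for $z\in\{x,y\}$ and all signs.

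Condition on $\Pi g$ and apply Lemma 3 with $f_i=U(\cdot+m_i)$. Outside an event of the stated probability, $\tilde\theta$ is within $s$ of
$$\frac1k\sum_i\psi_i(m_i),\qquad\text{where }\psi_i(m)=\mathbb EU(Z_i+m).$$

The function $\psi_i$ is even. It is also the convolution of a $[0,1]$-valued function with the density of $\mathcal N(0,\frac12I)$. Its second derivative in any unit direction is therefore at most $2\,\mathbb E|g_1^2-1|<4$ in absolute value. Thus
$$|\psi_i(m)-\psi_i(0)|\le2|m|^2 .$$
Since $\mathbb E\psi_i(m_i)=\theta/\pi$, this also gives $|\psi_i(0)-\theta/\pi|\le4\mu$. Hence $\frac1k\sum_i\psi_i(m_i)$ is within $2W+4\mu$ of $\theta/\pi$. ∎

### 3.3 Proof of Theorem 2

We may assume $t\ge3$. From now on the $\sigma_i$ are independent uniform signs.

The symmetrization and contraction inequalities [12, Lemma 6.3 and Theorem 4.12] give the following standard estimate. For independent identically distributed $\omega_1,\dots,\omega_m$ and a bounded class $\mathcal F$ of real functions on a finite set,
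$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^m|f(\omega_i)|\le m\sup_{f\in\mathcal F}\big(\mathbb Ef(\omega_1)^2\big)^{1/2}+4\,\mathbb E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^m\sigma_if(\omega_i)\Big| . \tag{2}$$

Let $V_1,\dots,V_k$ be independent uniform $t\times t$ permutation matrices, and let $J$ be the all-ones matrix.

**Lemma 4.** *For $k\le t$, the matrix $S=\sum_i(V_i-J/t)$ satisfies $\mathbb E\|S\|\le C\sqrt k$.*

*Proof.* The Kahn–Szemerédi eigenvalue bound for the permutation model holds for all degrees [13, Theorem 24]. It gives $\|S+S^\top\|\le C\sqrt k$ with probability at least $1-C/t$. Since always $\|S+S^\top\|\le2k$, we get $\mathbb E\|S+S^\top\|\le C\sqrt k$.

To remove the transpose, let $\Theta$ be the matrix of an involution with $\lfloor t/2\rfloor$ transpositions, and let $R=(I-\Theta)/2$. Then $R$ is an orthogonal projection, $\Theta S$ has the law of $S$, and
$$2RS(I-R)=R\big[(S+S^\top)-(\Theta S+S^\top\Theta)\big](I-R).$$
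So $\mathbb E\|RS(I-R)\|\le C\sqrt k$.

The law of $S$ is invariant under separate permutations of its rows and columns. We may therefore conjugate $R$ and $I-R$ by two independent uniform permutations. The average conjugate of $R$ is $\alpha(I-J/t)$, where $\alpha=\lfloor t/2\rfloor/(t-1)\in[\frac12,\frac23]$. Since $JS=SJ=0$, Jensen's inequality gives $\alpha(1-\alpha)\,\mathbb E\|S\|\le C\sqrt k$. ∎

Let $P_i$ consist of the first $n$ columns of $V_i$. This defines a pattern with singleton sets. Apply (2) to the functions $V\mapsto\langle v,Vz\rangle$, where $v\perp\mathbf 1$ and $z$ are unit vectors.

Each of these functions has second moment at most $1/(t-1)$. The last expectation in (2) is at most
$$\mathbb E\Big\|\sum_i\sigma_i(V_i-J/t)\Big\|\le2\,\mathbb E\|S\|.$$
Since $k\le t$, it follows that $\mathbb E\sup_z\kappa(z,\mathbb R\mathbf 1)\le C$.

A given $g_l$ occurs at least $j$ times in a given column with probability at most $1/j!$. By Markov's inequality and a union bound, some pattern has both $\sup_z\kappa(z,\mathbb R\mathbf 1)\le K$, with $K$ absolute, and $\Psi\le C\log t$. Fix this pattern.

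If $t<4n$, the first assertion is trivial. Otherwise apply Lemma 2 to each pair, with $L=\mathbb R\mathbf 1$. We may take $\mu=n/t$. Also
$$W=\xi^2\,\frac{\langle x,\mathbf 1\rangle^2+\langle y,\mathbf 1\rangle^2}t\le\xi^2\,\frac nt ,$$
with the same $\xi$ for all pairs. A union bound gives
$$\mathbb P\big(\Delta(D)>s+(2\xi^2+4)n/t\big)\le N^2e^{-ks^2/(2\pi K^2)} .$$
Since $\xi^2\le C\log(1/\eta)$ with probability at least $1-\eta/2$, the first assertion follows.

If $D\subset\mathbf 1^\perp$, then $\mu=W=0$ for every non-collinear pair, for any $t\ge n$. Collinear pairs have no error almost surely. This proves the second assertion. ∎

### 3.4 Proof of Theorem 3

Put $\ell=\log t$. We may assume $t\ge C_1n\ell^4$ for a large constant $C_1$, since otherwise the bound is trivial.

If $k\le\ell^3$, then $kn\le t$. The sets $A=\{0,\dots,k-1\}$ and $B=\{0,k,\dots,(n-1)k\}$ then give independent entries, and Hoeffding's inequality suffices. So assume $k>\ell^3$.

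We use the Fourier transform on $\mathbb Z_t$ normalized by $\|\hat f\|^2=t\|f\|^2$. Call $f$ *sparse* if $\hat f$ has at most $2k$ nonzero entries. The restricted isometry theorem of Rudelson and Vershynin [14] (see [15, Theorem 12.31]) implies the following. For $m\ge Ck\ell^4$ independent uniform points $\omega_i\in\mathbb Z_t$, with probability at least $0.9$, every sparse $f$ satisfies
$$\sum_{i\le m}|f(\omega_i)|^2\le\frac{2m}t\|f\|^2 .$$
This upper bound persists when points are deleted.

*Choice of the columns.* Apply the theorem with $m=\lceil Cn\ell^4\rceil$. The first $2n$ points include $n$ distinct ones with probability at least $1-2n/t$. So there is a set $B$ of size $n$ such that
$$\sum_{b\in B}|f(b)|^2\le\mu\|f\|^2\quad\text{for all sparse }f,\qquad\text{where }\mu=Cn\ell^4/t\le\tfrac14 . \tag{3}$$
Fix $B$, and identify $\mathbb R^n$ with the functions supported on $B$.

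*Choice of the rows.* Draw $a_1,\dots,a_{2k}$ independently and uniformly, and put $P_iz=z(\cdot-a_i)$.

**Lemma 5.** *The operator $M=\sum_{i\le2k}\sigma_iP_i$ on $\mathbb R^B$ satisfies $\mathbb E\|M\|^2\le Ck$.*

*Proof.* Let $w$ be the largest of the $2t$ counts $\#\{i:e\pm a_i\in B\}$, for $e\in\mathbb Z_t$. Each count is binomial with mean $2kn/t$. Bounding exponential moments gives $\mathbb Ew\le\log(2t)+4kn/t$.

Put
$$H=M^\top M-2kI=\sum_{i\ne i'}\sigma_i\sigma_{i'}P_{i'}^\top P_i .$$
Then $\mathbb E_\sigma\mathrm{tr}H^{2m}$ counts closed walks in $B$ with $2m$ steps $b\mapsto b+a_i-a_{i'}$, where $i\ne i'$, in which every index occurs an even number of times.

Each such walk respects some pairing of its $4m$ index positions. There are at most $(4m)^{2m}$ pairings, and we need only those that never pair the two positions of one step.

Fix a pairing and a starting point, and call a position *free* if its partner comes later. There are $2m$ free positions. The walk must stay in $B$. So a step with one free position has at most $w\le\sqrt{2kw}$ choices, and a step with two has at most $2kw$. Therefore
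$$\mathbb E_\sigma\mathrm{tr}H^{2m}\le n(4m)^{2m}(2kw)^m .$$
Taking $m=\lceil\ell\rceil$ gives $\mathbb E\|H\|\le C\ell\sqrt{k(\ell+kn/t)}$. This is at most $Ck$, because $\ell^3<k$ and $n\ell^2\le t$. ∎

For $v\in\mathbb R^{\mathbb Z_t}$ and $z\in\mathbb R^B$, let $f_{v,z}(a)=\sum_bv(a+b)z(b)$. Then $f_{v,z}(a_i)=\langle v,P_iz\rangle$ and $|\hat f_{v,z}|=|\hat v||\hat z|$. Consider the class
$$\mathcal F=\{f_{v,z}:\ \|v\|,\|z\|\le1,\ \|f_{v,z}\|^2\le t/k\}.$$
By (2) and Lemma 5,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i\le2k}|f(a_i)|\le2\sqrt k+4\,\mathbb E\|M\|\le C\sqrt k .$$
With probability at least $0.9$, this supremum is at most $K\sqrt k$ for an absolute constant $K$. With the same probability the $a_i$ include $k$ distinct points. With the same probability they also satisfy the restricted isometry bound, as a subset of $\lceil Ck\ell^4\rceil$ random points. Hence there is a set $A$ of size $k$ with
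$$\sum_{a\in A}|f(a)|\le K\sqrt k\quad(f\in\mathcal F),\qquad\quad\sum_{a\in A}|f(a)|^2\le\frac{Ck\ell^4}t\|f\|^2\quad(f\text{ sparse}). \tag{4}$$
The sets $A$ and $B$ do not depend on the data.

*Concentration.* Given a pair, take $x,y$ as in (1) and put
$$\Omega=\{\omega:\ |\hat x(\omega)|^2+|\hat y(\omega)|^2>t/k\}.$$
This set is symmetric, and $|\Omega|\le2k$ by Parseval's identity. Let $L$ be the space of real functions with Fourier support in $\Omega$. Its projection $\Pi$ commutes with shifts. For $z\in\{x,y\}$ we make three observations.

1. If $v\perp L$ and $\|v\|\le1$, then $\hat v$ vanishes on $\Omega$. So $f_{v,z}\in\mathcal F$, and (4) gives $\kappa(z,L)\le K$.
2. Since $z$ is supported on $B$ and $\Pi z$ is sparse, (3) gives $\|\Pi z\|^2=\langle\Pi z,z\rangle\le\sqrt\mu\,\|\Pi z\|$. Thus $\|\Pi P_iz\|^2=\|\Pi z\|^2\le\mu$.
3. The function $f_{\Pi g,z}$ is sparse, and its squared norm is at most $\mu\|\hat g\|_\infty^2$. So (4) gives $W\le C\ell^4\mu\|\hat g\|_\infty^2/t$.

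The last bound is the same for all pairs. Moreover, $\|\hat g\|_\infty^2\le Ct\log(t/\eta)$ with probability at least $1-\eta/2$. Lemma 2 and a union bound over the pairs complete the proof. ∎

### 3.5 Proof of Proposition 1

Here each $P_i$ is $T$ followed by a shift, up to a reflection that does not change the law of $g$.

Decompose $\mathbb R^{\mathbb Z_t}$ into orthogonal shift-invariant subspaces of dimension at most $2$. One of them, say $L$ with projection $\Pi$, satisfies $\mathrm{tr}(T^\top\Pi T)\ge(n/t)\dim L$. The matrix $T^\top\Pi T$ has rank at most $\dim L$. It therefore has a unit eigenvector $x$ with eigenvalue $\rho^2\ge n/t$. Since $n\ge3$, it also has a unit null vector $y$. Put $p,r=(x\pm y)/\sqrt2$.

Let $\Xi=\|\Pi g\|^2-\dim L$, so that $\|\Xi\|_{L_2}\le2$. For all $i$ we have $\|\Pi P_ix\|^2=\rho^2$ and $\Pi P_iy=0$. Hence $\mathbb E(\Xi\mid X_i,Y_i)=\rho^2(X_i^2-1)$, and
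$$\mathbb E[\mathrm{err}(p,r)\,\Xi]=\rho^2\,\mathbb E\big[(X_1^2-1)\mathbf 1_{|X_1|<|Y_1|}\big]=-\rho^2/\pi .$$
Apply the Cauchy–Schwarz inequality. ∎

### 3.6 Proof of Theorem 4

Let $d$ be the power of two with $\sqrt k\le d<2\sqrt k$, and put
$$\Gamma=\{(u,v,uv):u,v\in\mathbb F_d\}\subset\mathbb F_d^3 .$$
Index the rows by $k$ points $a\in\Gamma$. Index the columns by $n$ pairs $(b,s)$, with $b\in\Gamma$ and $1\le s\le\lceil n/d^2\rceil$. Define
$$\mathcal P_{a,(b,s)}=g_{a+b,\,s}.$$
This matrix is $0$-regular, and $t=d^3\lceil n/d^2\rceil\le10n\sqrt k$. For each $s$ it acts by a convolution on the additive group of $\mathbb F_d^3$, which the fast Walsh–Hadamard transform computes.

Every nonzero $\delta\in\mathbb F_d^3$ has at most $d$ representations $\delta=a+a'$ with $a,a'\in\Gamma$. Indeed, $a=(u,v,uv)$ must solve $\delta_2u+\delta_1v=\delta_3+\delta_1\delta_2$.

For unit vectors $z,z'$ with blocks $z_s,z_s'$, we have
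$$\langle P_az,P_{a'}z'\rangle=\sum_sc_s(a+a'),\qquad c_s(\delta)=\sum_{b+b'=\delta}z_s(b)z_s'(b').$$
The Cauchy–Schwarz inequality gives $\sum_{\delta\ne0}c_s(\delta)^2\le d\,\|z_s\|^2\|z_s'\|^2$. Since $\sum_s\|z_s\|\|z_s'\|\le1$, the triangle inequality yields
$$\sum_{a\ne a'}\langle P_az,P_{a'}z'\rangle^2\le d\sum_{\delta\ne0}\Big(\sum_sc_s(\delta)\Big)^2\le d^2 . \tag{5}$$

Let $Q_{a,a'}$ be the $2\times2$ cross-covariance matrix of $(X_a,Y_a)$ and $(X_{a'},Y_{a'})$. Applying (5) to its four entries gives $\sum_{a\ne a'}\|Q_{a,a'}\|_F^2\le4d^2\le16k$.

Let $U_j$ be the Hermite component of $U$ of degree $j$. Since $U$ is even, the odd components vanish. The usual covariance expansion (compare [16]) then gives
$$\big|\mathrm{Cov}\big(U(X_a,Y_a),U(X_{a'},Y_{a'})\big)\big|\le\sum_{j\ge2}\|Q_{a,a'}\|^j\,\|U_j\|_{L_2}^2\le\|Q_{a,a'}\|^2\,\mathrm{Var}\,U .$$
Summing over the rows, we obtain $\mathrm{Var}(\tilde\theta_{p,r})\le k^{-2}(k+16k)\,\mathrm{Var}\,U$. Finally, $\mathrm{Var}\,U=\theta_{p,r}(\pi-\theta_{p,r})/\pi^2$. ∎
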